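# Head Counts Before Arms: The Minimax Regret of Risk-Aware Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the risk-aware multi-agent multi-armed bandit (MAMAB) model of Shao, Ye, and Lui, a platform assigns $N$ agents to $K$ arms of limited capacity. It is penalized for the variance of *each agent's own* revenue stream, so it must commit its agents early. We ask whether commitment is easier for a crowd than for one agent. Suppose that the unknown capacities are at most $m\le N$, that $Km\ge2N$, and that the horizon $T$ exceeds a fixed polynomial in $Km$. We prove that the minimax regret is, up to constant factors,
$$NT^{2/3}\left(\frac{\ln^2(Km/N)}{\ln K}+\frac{Km}{N^2}\right)^{1/3}.$$
With unit capacities and $K=2N$, the per-agent coefficient of $T^{2/3}$ therefore vanishes, at rate $(\ln N)^{-1/3}$. Enlarging the system to $K=N^2$ arms raises it only to $(\ln N)^{1/3}$. The optimal algorithm first decides how many agents serve each range of mean revenues, and only later decides which arms they pull.

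## CCS CONCEPTS

• **Theory of computation** → **Online learning algorithms**; **Regret bounds**.

## KEYWORDS

Multi-agent bandits, mean-variance, minimax regret, quantile estimation

## 1 INTRODUCTION

### 1.1 Motivations

A bandit learner under the mean-variance (MV) criterion wants a revenue stream that is both high and steady. Two arms can have almost the same MV and very different means. Dividing time between them creates variance, so the learner must choose before it can tell them apart. For one agent, this raises the worst-case regret to order $T^{2/3}$ [2, 3].

Shao, Ye, and Lui [1] extended this criterion to a platform that pays many agents to serve tasks of limited capacity. Their first objective adds up the MVs of the agents' separate streams. Their $O(\log T)$ regret bound contains the inverse gaps between arms, and it gives no guarantee when arms are nearly tied. Near ties are common on a platform with many similar tasks.

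This objective raises a question with no single-agent counterpart: *does an agent become cheaper to commit when it belongs to a crowd?* The usual explore-then-commit calculation suggests not. In $\tau$ slots each arm receives about $N\tau/K$ samples. The resulting per-agent regret is about $(K/N)^{1/3}T^{2/3}$, the same as for an isolated agent with $K/N$ arms.

That calculation commits to more than is necessary. An agent moves almost freely between arms with similar means. The urgent decision is only the *head count* for each range of means. Good head counts depend on quantiles of the arms' MVs, and these can be learned well before the individual arms are ranked.

### 1.2 Contributions

Our results are the following.

- *Minimax regret up to constants:* We determine the joint dependence on $N$, $K$, $m$, and $T$ for long horizons, with no logarithmic gap (Corollary 1). The crowd gains a logarithmic factor over isolated agents when $K=2N$, and a polynomial factor when $K=N^2$.
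- *Hierarchical commitment algorithm:* We attain this rate with unknown capacities and with the VIP restrictions of [1] (Theorem 1). The algorithm divides agents recursively among ever narrower ranges of means.
- *Matching lower bound:* No policy does better, even if it idles agents or overloads arms (Theorem 2).

## 2 RELATED WORK

We discuss two lines of work: (1) risk-aware and capacity-limited bandits; (2) estimation and search from noisy samples.

Sani *et al.* [2] introduced MV bandits and proved an $O(KT^{2/3})$ bound on the cumulative pseudo-regret. Vakili and Zhao [3] proved an $\Omega(T^{2/3})$ lower bound. Both papers treat one agent and separate the cost of poor arms from the cost of mixing arms, as we do. Wang *et al.* [4] studied risk-neutral bandits with unknown capacities. Shao *et al.* [1] formulated our model. Koren *et al.* [5] used a tree to make long moves rare in bandits with movement costs. Zhu and Nowak [6] and Ji *et al.* [7] analyzed subsampling when many arms are optimal, an effect related to our term $Km/N^2$. None of these works determines how worst-case MV regret scales with the number of agents.

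Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski *et al.* [8] and Cai and Low [9]. Carpentier *et al.* [10] applied them to the minimum of many Gaussian means. Wang *et al.* [11] estimated quantiles of arm means under regularity assumptions. We need arbitrary arm values and must count parallel time. Our estimators also use median elimination [12], inverse-probability weights obtained by geometric resampling [13], and the step polynomial of Diakonikolas *et al.* [14]. Our search is related to the interval method of Agarwal *et al.* [15]. Carpentier *et al.* [16] recently removed all logarithms from one-dimensional convex optimization with noisy function values. Our search instead receives slopes that are uncertain in both value and location.

## 3 SYSTEM MODEL

In this section, we restate the independent-risk model of [1, Section 3.3.1]. Sections 3.1 and 3.2 describe the arms and agents, and Section 3.3 defines the regret.

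### 3.1 Arms and capacities

Arm $k$ has a known cost $c_k\ge0$ and an unknown integer capacity $m_k\le m$. Its utilities $X_{k,t}\sim\mathcal N(\mu_k,\sigma_k^2)$ are independent over arms and slots. For a risk tolerance $\rho>0$, its mean revenue and MV are
$$u_k=\mu_k-c_k,\qquad \eta_k=\rho u_k-\sigma_k^2 .$$
Fix $H\ge1+5/\rho$. We consider all instances with $1/H\le\mu_k\le H$, $\sigma_k^2\le1$, and $\eta_k\ge0$. The constants $C,C_0,C_1$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $\rho$ and $H$. We assume $1\le m\le N$ and $Km\ge2N$, and write
$$L=\ln K,\qquad D=\ln\frac{Km}{N},\qquad \Psi=\frac{D^2}{L}+\frac{Km}{N^2}.$$
Note that $\ln2\le D\le L$.

### 3.2 Agents and payments

A known set of VIP arms is restricted to $N^H$ VIP agents. The other arms are open to everyone. Without loss of generality, no capacity exceeds the number of eligible agents.

In each slot the platform sends each agent to an eligible arm or leaves it idle. If $n_{k,t}$ agents go to arm $k$, they share the payment $c_kn_{k,t}$. Every agent then has payoff zero and no profitable deviation, so the assignment is a Nash equilibrium. As in [1], the platform chooses who goes where.

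The platform observes $U_{k,t}=\min\{m_k,n_{k,t}\}X_{k,t}$. An agent $i$ on arm $k$ generates revenue $V_{i,t}=U_{k,t}/n_{k,t}-c_k$, and an idle agent generates zero. An assignment is *feasible* if no capacity is exceeded.

### 3.3 Platform's minimax problem

A bar denotes an average over the horizon. The value of a policy $\pi$ is
$$\eta_\pi(T)=\sum_{i=1}^N\mathbb E\sum_{t=1}^T\Big[\rho V_{i,t}-(V_{i,t}-\bar V_i)^2\Big].$$
Following [1, Problem (24)], let $\eta^*(T)$ be the best value of an adaptive policy that knows the instance and uses feasible assignments. Define
$$Reg_\pi(T)=\eta^*(T)-\eta_\pi(T),\qquad Reg^*(T)=\inf_\pi\sup_{\text{instances}}Reg_\pi(T).$$
Learning policies know $T,m,\rho,H$. They may randomize and may overload arms.

## 4 REGRET DECOMPOSITION

Let $\mathrm{OPT}$ be the largest value of $\sum_kn_k\eta_k$ over feasible assignments. Let $\nu_{i,t}$ and $v_{i,t}$ be the mean and variance of $V_{i,t}$, given the past and the current assignment. Define the selection loss and the switching loss by
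$$\mathrm{Sel}=\sum_t\Big(\mathrm{OPT}-\sum_i(\rho\nu_{i,t}-v_{i,t})\Big),\qquad \mathrm{Sw}=\sum_{i,t}(\nu_{i,t}-\bar\nu_i)^2 .$$

**Proposition 1.** *With $h_T=1+\ln T$, every policy satisfies*
$$\mathbb E[\mathrm{Sel}+\tfrac12\mathrm{Sw}]-2Nh_T\le Reg_\pi(T)\le\mathbb E[\mathrm{Sel}+2\,\mathrm{Sw}]+4Nh_T .$$

**Remark:** The appendix contains all proofs. An agent that stays within a range of means of width $w$ has switching loss at most $w^2$ per slot. Halving the range thus buys four times as much learning time.

## 5 DIVIDING A GROUP OF AGENTS

In this section, we divide $n\le N$ agents between two sets of arms with known capacities. Section 5.1 estimates quantiles, Section 5.2 gives the algorithm, and Section 5.3 bounds its loss.

### 5.1 Notations and calculations

Regard arm $k$ as $m_k$ *seats* of value $\eta_k$. For an arm set $A$, let $W_A$ be its number of seats. Let $q_A(x)$ be the value of its $\lceil x\rceil$-th best seat. Put $\delta=K^{-2}$.

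Our procedures sample distinct arms with one agent each. The other agents may wait on any free seats.

**Proposition 2.** *Suppose that $n$ agents are eligible for all arms in $A$. Let $0<x<x'\le\min\{n,W_A\}$ and $0<\Delta\le12\delta$. Within*
$$C\,\frac{nND^2/L+|A|m}{(x'-x)^2\Delta^2}$$
*slots, they can compute a number that lies in $[q_A(x')-\Delta,\ q_A(x)+\Delta]$ with probability at least $3/4$.*

**Remark:** Take $m=1$, $K=2N$, and $x'-x\asymp n=N$. The time is then $O(1/(\Delta^2\ln N))$. This is less than the time needed to estimate any one arm to accuracy $\Delta$.

Now let $A$ and $B$ be disjoint. Sending $x$ agents to $A$ and $n-x$ to $B$ has optimal value
$$F(x)=\int_0^xq_A+\int_0^{n-x}q_B .$$
This function is concave, with nonincreasing slope $g(x)=q_A(x)-q_B(n-x)$. We maximize it over an interval
$$[x_-,x_+]\subseteq[(n-W_B)_+,\ \min\{n,W_A\}]$$
with integer endpoints. We assume that all $n$ agents are eligible for $B$, and at least $x_+$ of them for $A$. Put
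$$\kappa=nND^2/L+(|A|+|B|)m .$$

**Lemma 1.** *Suppose that $|g|\le6\delta$ on $(x_-,x_+)$. Let $x<x'$ lie in this open interval, and let $0<\Delta\le6\delta$ and $0<\gamma\le1$. Within $C\kappa\ln(2/\gamma)/((x'-x)\Delta)^2$ slots, one can compute a slope estimate $z$ with*
$$\mathbb E\big(\mathrm{dist}(z,[g(x'),g(x)])-\Delta\big)_+\le\gamma\Delta .$$

### 5.2 Algorithm design

Each iteration of Algorithm 1 does one of two things.

- *Shrink the interval:* If a clear slope is detected, it discards a quarter of the possible head counts.
- *Refine the resolution:* Otherwise it remembers the midpoint and looks for smaller slopes.

**Algorithm 1: Split with time budget $\tau$**

1. Set $\alpha=\sqrt{\kappa/\tau}$, $I=[x_-,x_+]$, and $\Delta=6\delta$. Let $x_c$ be the midpoint of $I$.
2. While $|I|\Delta>\alpha$:
   - Write $I=[a,a+4b]$. Apply Lemma 1 with $\gamma=(\alpha/(|I|\Delta))^2$ to obtain $z_1$ for $[a+b,a+2b]$ and $z_2$ for $[a+2b,a+3b]$.
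   - If $z_1>\Delta$, delete the left quarter of $I$.
   - Else if $z_2<-\Delta$, delete the right quarter.
   - Else set $x_c=a+2b$ and multiply $\Delta$ by $3/4$.
3. Project $x_c$ onto $I$. Round it randomly to an adjacent integer $\hat x$, preserving its mean, and output $\hat x$.

### 5.3 Loss upper bound

**Proposition 3.** *If $|g|\le6\delta$ on $(x_-,x_+)$, Algorithm 1 uses at most $C\tau$ slots, and*
$$\mathbb E\Big[\max_{[x_-,x_+]}F-F(\hat x)\Big]\le11\sqrt{\kappa/\tau}.$$

**Remark:** The product $|I|\Delta$ shrinks by a factor $3/4$ in every iteration. The sampling times therefore grow geometrically, and no logarithm is lost.

## 6 HIERARCHICAL COMMITMENT

In this section, we apply Algorithm 1 recursively to obtain a policy for the platform.

### 6.1 Notations and calculations

Set
$$\tau=\Psi^{1/3}T^{2/3},\qquad J=\lceil1.5\log_3K\rceil,\qquad \tau_j=3^{\min\{j,J\}}\tau .$$
Let $s_0=\lceil C(K^4+m^2)\ln(KT)\rceil$, with $C$ sufficiently large. Hats denote the estimates from Step 1 below and quantities computed from them.

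### 6.2 Algorithm design

Steps 1–3 prepare groups of interchangeable agents on nearly tied arms. Step 4 narrows each agent's range of means. Agents that are not sampling idle during Steps 1 and 2, and wait on free seats of their own group during Step 4.

**Algorithm 2: Head counts before arms**

1. *Calibration.* Play each arm for $s_0$ slots with one agent, and for $s_0$ slots with all eligible agents. Use the first run to compute $\hat u_k\in[0,H]$ and $\hat\eta_k$. Estimate $m_k$ by rounding the ratio of the second average utility to the first.
2. *VIP head count.* Let $A$ be the VIP arms, $B$ the open arms, and $n=N$. Set $x_+=\min\{N^H,W_A\}$ and $x_-=\min\{x_+,(N-W_B)_+\}$. Shorten this interval by removing unit intervals from the left where $\hat g>2\delta$, and from the right where $\hat g<-2\delta$. Unless a single point remains, choose $\hat x$ by Algorithm 1 with budget $\tau$. Form one group of $\hat x$ VIPs on $A$, and one of $\min\{N-\hat x,W_B\}$ other agents on $B$. Any remaining agents stay idle.
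3. *Trimming.* For each group with $n\ge1$ agents and arm set $S$, let $\hat\lambda=\hat q_S(n)$. Permanently fill the arms with $\hat\eta_k>\hat\lambda+2\delta$, and discard those with $\hat\eta_k<\hat\lambda-2\delta$. The remaining arms and agents form a group of depth $0$ with range $[0,H]$.
4. *Recursion.* Process all groups in parallel. A group with one arm stays on it, and a group with no agents is dropped. Any other group, of depth $j$, divides its arms into two parts:
   - If $j<J$, bisect its range and divide the arms according to $\hat u_k$.
   - If $j\ge J$, divide the arms into two sets of nearly equal size.

   Divide the agents by Algorithm 1 with budget $\tau_j$, searching over all feasible head counts. The two parts become groups of depth $j+1$.

If a calibration error makes a step undefined, all agents idle.

### 6.3 Regret upper bound

**Theorem 1.** *For every instance and every $T\ge2$, Algorithm 2 satisfies*
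$$Reg(T)\lesssim N\Psi^{1/3}T^{2/3}+NK(K^4+m^2)\ln(KT).$$

**Remark:** The growth factor $3$ in $\tau_j$ lies between two thresholds. Because it exceeds $2$, estimation errors remain summable as the number of groups doubles. Because it is below $4$, switching losses remain summable as the ranges halve.

## 7 REGRET LOWER BOUND

In this section, we show that both terms of $\Psi$ are necessary.

**Theorem 2.** *If $T\ge CK^2$, every policy has regret $\gtrsim N\Psi^{1/3}T^{2/3}$ on some instance. This holds even with no VIP arms, known variances, and all capacities equal to $m$.*

**Remark:** The instances have two clusters of arms, with different means and nearly equal MVs. The term $Km/N^2$ measures the difficulty of detecting which cluster hides $N/m$ slightly better arms. The term $D^2/L$ remains even if every arm is observed in every slot.

**Corollary 1.** *If $T\ge C(Km)^8$, then $Reg^*(T)\asymp N\Psi^{1/3}T^{2/3}$.*

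## 8 PERFORMANCE COMPARISONS

Table 1 evaluates Corollary 1 in several regimes. In the four middle rows $N$ is large.

**Table 1: Order of $Reg^*(T)/(NT^{2/3})$**

| System | Order |
|---|---|
| $N=m=1$ | $K^{1/3}$ |
| $m=1$, $K=2N$ | $(\ln N)^{-1/3}$ |
| $m=1$, $K\asymp Ne^{\sqrt{\ln N}}$ | $1$ |
| $m=1$, $N^{1.1}\le K\le N^2\ln N$ | $(\ln N)^{1/3}$ |
| $m=1$, $K\ge N^2\ln N$ | $(K/N^2)^{1/3}$ |
| $m=N$ | $(\ln K+K/N)^{1/3}$ |

By the first row, $N$ isolated agents with $N$ arms each have total worst-case regret of order $N^{4/3}T^{2/3}$. Pooling the same agents and arms reduces it to order $N(\ln N)^{1/3}T^{2/3}$, although the benchmark becomes stronger. The last row shows that capacities matter: without capacity limits, the coefficient never vanishes.

## 9 CONCLUSIONS

We determined, up to constants, the minimax regret of risk-aware MAMAB under the per-agent MV objective. A crowd commits more cheaply than isolated agents because its early decisions concern only head counts. We did not optimize the horizon threshold in Corollary 1, and the rate for shorter horizons remains open.

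## APPENDIX

We use two known facts about polynomials.

**(P1) Bernstein's growth bound.** If $f=\sum_jf_jz^j$ has degree at most $d$ and $|f|\le1$ on $[-1,1]$, then
$$|f(z)|\le\big(|z|+\sqrt{|z^2-1|}\big)^d\le e^{d|z|}\qquad(z\in\mathbb C).$$
In particular, $|f(3)|\le6^d$. Cauchy's estimate gives $|f_j|\le e^{2d}2^{-j}$ and, for $j\ge1$, $|f_j|\le(ed/j)^j$.

**(P2) Step polynomial [14].** There is an absolute constant $C_*\ge1$ with the following property. For $0<\omega\le1$ and $0<\beta\le1/4$, some polynomial $f$ of degree at most $C_*\ln(1/\beta)/\omega$ maps $[-1,1]$ into $[0,1]$, with $f\le\beta$ on $[-1,-\omega]$ and $f\ge1-\beta$ on $[\omega,1]$.

To construct it, use Jackson's theorem to approximate within $1/8$ a ramp that rises from $1/4$ to $3/4$ across $[-\omega,\omega]$. Then compose with $t\mapsto\mathbb P(\mathrm{Bin}(j,t)>j/2)$, where $j\asymp\ln(1/\beta)$.

### A Proof of Proposition 1

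For any sequence with running averages $\bar a_t$, Welford's identity states that
$$\sum_{t=1}^T(a_t-\bar a_T)^2=\sum_{t=2}^T(1-1/t)(a_t-\bar a_{t-1})^2 .$$
Fix an agent and put $\xi_t=V_t-\nu_t$. Conditioning on the past and the assignment gives
$$\mathbb E\sum_t(V_t-\bar V)^2=\sum_t(1-1/t)\mathbb Ev_t+\sum_{t\ge2}(1-1/t)\,\mathbb E(\nu_t-\bar\nu_{t-1}-\bar\xi_{t-1})^2 .$$
The $\xi_t$ are martingale differences and $v_t\le1$, so $(1-1/t)\mathbb E\bar\xi_{t-1}^2\le1/t$. Use $a^2/2-b^2\le(a-b)^2\le2a^2+2b^2$, apply the identity to $(\nu_t)$, and sum over agents. This yields
$$\mathbb E[\mathrm{Sel}+\tfrac12\mathrm{Sw}]-2Nh_T\le T\,\mathrm{OPT}-\eta_\pi(T)\le\mathbb E[\mathrm{Sel}+2\,\mathrm{Sw}]+2Nh_T .$$
Feasible policies have $\mathrm{Sel}\ge0$, so $\eta^*(T)\le T\,\mathrm{OPT}+2Nh_T$. The best fixed assignment shows that $\eta^*(T)\ge T\,\mathrm{OPT}$. ∎

### B Proof of Proposition 2

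It suffices to achieve error $4\Delta$, since $\Delta$ can be rescaled. Put
$$b=x'-x,\qquad \bar x=(x+x')/2,\qquad r=(n/b)^2\ge1 .$$
Let $w_k=\min\{m_k,n\}$ and $a(\lambda)=\sum_{k\in A}w_k\mathbf 1\{\eta_k>\lambda\}$. Truncating capacities at $n$ does not change the best $n$ seats. Hence $a(q_A(x))<x$, and $a(\lambda)\ge x'$ whenever $\lambda<q_A(x')$.

**B.1 Sampling conventions.** Two utilities of arm $k$ give the sample
$$Y=\rho\big((X+X')/2-c_k\big)-(X-X')^2/2 .$$
It has mean $\eta_k$ and uniformly subexponential tails. For $\varepsilon\le3$, an *$\varepsilon$-block* is the average of $\lceil C_1/\varepsilon^2\rceil$ fresh samples. By Bernstein's inequality, we can choose $C_1$ so that:

- one block has variance at most $\varepsilon^2$;
- the average of $j$ blocks misses $\eta_k$ by more than $\varepsilon$ with probability at most $4^{-j}$.

Let $\ell=\lceil\log_4(100K)\rceil$. An *$\varepsilon$-estimate* averages $\ell$ blocks. With one estimate per arm, all are accurate to $\varepsilon$ with probability at least $0.99$.

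Jobs on distinct arms are scheduled greedily. They finish within their total length divided by $n$, plus the length of the longest job.

**B.2 An estimator using $O((n^2L+|A|m)/(b\Delta)^2)$ slots.**

*Finding a floor.* Include each arm in a set $S$ independently with probability $w_k/(100n)$. Let $\eta_S$ be the largest value in $S$, or $-\infty$ if $S$ is empty. A union bound gives $\mathbb P(\eta_S>q_A(x'))\le0.01$. If $a(\eta_S)\ge500n$, then $S$ misses the shortest list of best arms whose total weight is at least $500n$. This has probability at most $e^{-5}<0.01$.

If $S$ is empty, set $\lambda_0=0$. Otherwise run median elimination on $S$. In phase $j\ge1$, average $j+4$ blocks of accuracy $\varepsilon_j=(3/4)^j\Delta/12$ for each survivor. Keep the better half, rounding up.

The best surviving value can fall by more than $2\varepsilon_j$ only if the best arm's average is inaccurate, or at least half of all averages are. By Markov's inequality, this has probability at most $3\cdot4^{-j-4}$. The total fall is therefore at most $\Delta/2$ with probability at least $0.99$.

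Stop after the first phase with $(j+4)(16/9)^j\ge\ell$. Take $(\Delta/4)$-estimates of the survivors, and let $\lambda_0$ be their maximum plus $3\Delta/4$. When all these steps succeed, $\lambda_0\in[\eta_S,\eta_S+\Delta]$. Thus, with probability at least $0.96$,
$$a(\lambda_0)\le500n,\qquad\lambda_0\le q_A(x')+\Delta. \tag{1}$$

Phase $j$ takes $\lesssim(|S|2^{-j}/n+1)(j+4)(16/9)^j/\Delta^2$ slots. The final estimates obey the bound for the last phase. The expected total is $\lesssim(|A|m/n^2+L)/\Delta^2$.

*Counting above the floor.* A *screen* of an arm draws fresh $\Delta$-blocks one at a time. It fails as soon as their running average is at most $\lambda_0+\Delta$, and passes if it survives $\ell$ blocks. If $\eta_k\le\lambda_0$, it survives $j$ blocks with probability at most $4^{-j}$. If $\eta_k>\lambda_0+2\Delta$, it passes with probability $p_k\ge1-\sum_{j\ge1}4^{-j}=2/3$.

Give each arm one independent $\Delta$-estimate $\tilde\eta_k$, sampled when first needed. A *batch* selects each arm independently with probability $w_k/n$ and screens the selected arms in parallel. It then handles the arms that pass one at a time. If $\tilde\eta_k>\lambda_0+3\Delta$, it repeats fresh screens until another passes. If this takes $G_k$ screens, it records weight $nG_k$ at position $\tilde\eta_k$.

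Condition on a floor satisfying (1) and on accurate values of all the $\tilde\eta_k$. An arm with $\tilde\eta_k>\lambda_0+3\Delta$ has $\eta_k>\lambda_0+2\Delta$. Since $G_k$ is geometric, the weight recorded for this arm has mean $w_k$ and second moment
$$nw_k(2-p_k)/p_k\le2nw_k .$$
By (1), the variances in one batch sum to at most $1000n^2$.

Run $\lceil4\cdot10^5r\rceil$ batches, and let $\hat a(\lambda)$ be the average weight recorded above $\lambda$. For fixed $\lambda$, Chebyshev's inequality gives $|\hat a(\lambda)-\mathbb E\hat a(\lambda)|<b/2$ with probability at least $0.99$. Output
$$y=\min\{\lambda\ge\lambda_0+3\Delta:\hat a(\lambda)<\bar x\}.$$

- At $\lambda=q_A(x)+4\Delta\ge\lambda_0+3\Delta$, the mean of $\hat a$ is below $x$. So $y\le\lambda$ with probability at least $0.99$.
- At $\lambda=q_A(x')-2\Delta$, either $\lambda<\lambda_0+3\Delta$ or the mean of $\hat a$ is at least $x'$. In both cases $y\ge\lambda$ with probability at least $0.99$.

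It remains to bound the time of a batch. Screens of arms with $\eta_k\le\lambda_0$ use at most $4|A|m/(3n)$ blocks in expectation. In expectation, at most $K4^{-\ell}\le1$ of these arms pass, and at most $500$ other arms are selected. Each arm of the last two kinds needs $O(\ell)$ blocks in expectation. A batch thus has expected duration $\lesssim(|A|m/n^2+L)/\Delta^2$.

Abort either stage at $100$ times its expected-time bound, returning $0$. The total failure probability is at most $0.09$, and the time bound follows.

**B.3 The remaining parameters.** Fix $\varepsilon_0=1/(1600C_*)$ and a sufficiently large constant $K_0$. If $K<K_0$, or $D>\varepsilon_0L$, or $n\le N/L^2$, then $n^2L\lesssim nND^2/L$, and B.2 proves the proposition.

Otherwise put $\Gamma=e^DL^4\le K^{1.1\varepsilon_0}$. Then $Km/n\le\Gamma/L^2$. If $r\ge\Gamma$, take $\Delta$-estimates of all arms and output the empirical quantile at $\bar x$. This takes $\lesssim(|A|/n+1)L/\Delta^2\lesssim r/(L\Delta^2)$ slots, as required.

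Assume from now on that $r<\Gamma$. Let $W=\sum_kw_k$, and set
$$\beta=\frac b{100W},\qquad d=\frac L{100},\qquad\omega=\frac{C_*\ln(1/\beta)}d,\qquad M=\frac\Delta\omega .$$
Since $1/\beta\le100\Gamma^{3/2}\le K^{2\varepsilon_0}$, we have $\omega\le1/8$. Also $M\le L\Delta\le3$. Let $f$ be the polynomial in (P2). Its degree is at most $d$.

Include each arm in $S$ independently with probability $p=\min\{1,n/|A|\}\ge1/\Gamma$, and give it weight $w_k/p$. Because $Km^2\le\Gamma^2n^2/K\le\Gamma^3b^2/K$,
$$\sum_{k\in A}(w_k/p)^2\le\Gamma^5b^2/K\le b^2K^{-0.9}. \tag{2}$$
Let $a_S$ be the analogue of $a$ for this weighted sample. Put $\lambda_+=q_A(x)$ and $\lambda_-=q_A(x')-\Delta$. By (2) and the Chebyshev and Markov inequalities, the following hold together with probability at least $0.98$:
$$|S|\le100n,\quad a_S(-\infty)\le2W,\quad a_S(\lambda_+)\le x+b/8,\quad a_S(\lambda_-)\ge x'-b/8 .$$
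Return $0$ if $|S|>100n$ or a later step is undefined. Take $(M/4)$-estimates $\tilde\eta_k$ on $S$. Condition on $S$ and on these estimates, assuming that the four inequalities hold and the estimates are accurate.

Let $\tilde y$ be the least $\lambda$ at which the weight of $\{k\in S:\tilde\eta_k>\lambda\}$ is below $\bar x$. Then $\lambda_--M/4\le\tilde y\le\lambda_++M/4$. Consider the grid $\tilde y+j\Delta$ with $|j|\le\lceil1/\omega\rceil$. It has $O(L)$ points. Its lowest point is at most $\lambda_+$, and its highest is at least $\lambda_-$.

Draw fresh $M$-blocks $Y_{k,1},\dots,Y_{k,\lfloor d\rfloor}$ for each $k\in S$. At a grid point $\lambda$, set $Z_k=1$ if $\tilde\eta_k>\lambda+M/2$, and $Z_k=0$ if $\tilde\eta_k<\lambda-M/2$. Otherwise set
$$Z_k=\sum_jf_j\prod_{h=1}^j\frac{Y_{k,h}-\lambda}M .$$
In this last case $|\eta_k-\lambda|\le3M/4$. Hence $\mathbb EZ_k=f((\eta_k-\lambda)/M)$, and each factor has second moment at most $2$. By (P1),
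$$\|Z_k\|_2\le e^{2d}\sum_j2^{-j/2}\le4e^{2d}.$$
In all three cases,
$$\mathbf 1\{\eta_k>\lambda+\Delta\}-\beta\le\mathbb EZ_k\le\mathbf 1\{\eta_k>\lambda-\Delta\}+\beta .$$

By (2), the variance of $\hat a(\lambda)=\sum_{k\in S}(w_k/p)Z_k$ is at most $16b^2K^{-0.86}$. With probability at least $0.99$, it is therefore within $b/8$ of its mean at every grid point. The terms $\beta$ contribute at most $2W\beta=b/50$. Consequently $\hat a(\lambda)<\bar x$ at grid points $\lambda\ge\lambda_++\Delta$, and $\hat a(\lambda)>\bar x$ at grid points $\lambda\le\lambda_--\Delta$.

Output the least grid point with $\hat a<\bar x$, or the highest grid point if there is none. It lies in $[\lambda_--\Delta,\lambda_++2\Delta]$. The time is
$$\lesssim L/M^2\lesssim\ln^2(1/\beta)/(L\Delta^2).$$
Finally, $1/\beta\le100e^D(N/n)\sqrt r$ implies $\ln^2(1/\beta)\lesssim D^2rN/n=nND^2/b^2$. ∎

### C Proofs of Lemma 1 and Proposition 3

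**Lemma 1.** Write $E=[g(x'),g(x)]$, and let $j^*$ be the first $j\ge0$ with $2^j\Delta\ge6\delta$. For each $j\le j^*$, apply Proposition 2 with accuracy $2^{j-1}\Delta$ to $A$ at ranks $x,x'$, and to $B$ at ranks $n-x',n-x$. Repeat each call $O(j+\ln(2/\gamma))$ times, take medians, and subtract. The result $z_j$ is within $2^j\Delta$ of $E$, except with probability $\gamma4^{-j}/8$. The times sum to the stated bound.

Start from $z_0$. Project successively onto $[z_j-2^j\Delta,z_j+2^j\Delta]$ for $j=1,\dots,j^*$, and finally onto $[-6\delta,6\delta]$. Projection onto an interval that meets $E$ cannot increase the distance to $E$. It also leaves that distance at most the length of the interval.

If no $z_j$ fails, the final distance is at most $\Delta$. If the last failure is at $j$, it is at most $2^{j+2}\Delta$. The expected excess is at most $\sum_{j\ge0}(\gamma4^{-j}/8)\,2^{j+2}\Delta=\gamma\Delta$. ∎

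**Proposition 3.** Let $I_j,\Delta_j$ be the values at iteration $j$, and put $\alpha_j=|I_j|\Delta_j$. This is a deterministic geometric sequence with ratio $3/4$. The time is
$$\lesssim\sum_{j:\alpha_j>\alpha}\kappa\ln(2\alpha_j/\alpha)/\alpha_j^2\lesssim\kappa/\alpha^2=\tau .$$
Let $\zeta_j$ be the sum of the two excess errors from Lemma 1 at iteration $j$. Then
$$\sum_j\mathbb E\big[|I_j|\zeta_j\big]\le\sum_j2\alpha^2/\alpha_j\le8\alpha. \tag{3}$$
If the left quarter is deleted, then $g(a+b)\ge z_1-\Delta_j-\zeta_j>-\zeta_j$. The maximum of $F$ over the interval thus falls by at most $|I_j|\zeta_j$. The same holds for the right quarter.

Let $I,\Delta$ be the final values. If $x_c$ was last updated at iteration $j$, both tests failed there. Hence $|g(x_c)|\le2\Delta_j+\zeta_j\le3\Delta+\zeta_j$. If $x_c$ was never updated, then $|g(x_c)|\le\Delta$.

By monotonicity of $g$, the projection of $x_c$ onto $I$ has value at least $\max_IF-|I|\,|g(x_c)|$. The total loss is therefore at most $3\alpha+\sum_j|I_j|\zeta_j$, whose mean is at most $11\alpha$ by (3). Rounding preserves the expected loss, since $F$ is linear between integers. ∎

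### D Proof of Theorem 1

With probability at least $1-1/T$, calibration estimates every $u_k$ and $\eta_k$ within $\delta$, and both average utilities within relative error $1/(8m)$. Their ratio is then within $2/7$ of $m_k$, so all capacities are correct. The complementary event contributes $O(N)$ to Proposition 1. We condition on a successful calibration.

*The splits are valid.* Since all $\eta_k\ge0$, the initial interval in Step 2 contains an optimal VIP head count. As $|\hat g-g|\le2\delta$, the shortened interval still contains one, and $|g|\le4\delta$ in its interior.

In Step 3, $|\hat\lambda-q_S(n)|\le\delta$. The filled arms lie strictly above $q_S(n)$ and the discarded arms strictly below it, so trimming loses nothing. The remaining MVs differ by at most $6\delta$. Proposition 3 therefore applies to every split.

*The final assignment is good.* Continue the algorithm past $T$ if necessary. Let $k(i)$ be the final arm of agent $i$, with $u=\eta=0$ for idling. Then $\mathrm{OPT}-\sum_i\eta_{k(i)}$ telescopes into the sum of the losses of the splits.

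There are at most $\min\{2^{j+1},K\}$ groups of depth $j$. Their agents and arms are disjoint, so their values of $\kappa$ sum to at most $N^2D^2/L+Km=N^2\Psi$. The split in Step 2 also has $\kappa\le N^2\Psi$. The depth is at most $J+\lceil\log_2K\rceil$. By Proposition 3 and Cauchy–Schwarz,
$$\mathbb E\Big[\mathrm{OPT}-\sum_i\eta_{k(i)}\Big]\lesssim N\sqrt{\frac\Psi\tau}\Big(1+\sum_{j<J}(2/3)^{j/2}+LK^{-1/4}\Big)\lesssim N\sqrt{\frac\Psi\tau}. \tag{4}$$

*Reaching it is cheap.* We have
$$\mathrm{Sel}=T\Big(\mathrm{OPT}-\sum_i\eta_{k(i)}\Big)+\sum_{i,t}\big(\eta_{k(i)}-\rho\nu_{i,t}+v_{i,t}\big),\qquad \mathrm{Sw}\le\sum_{i,t}(\nu_{i,t}-u_{k(i)})^2 .$$
Steps 1 and 2 contribute $O(N(Ks_0+\tau))$ to the two double sums.

An agent spends $O(\tau_j)$ slots at depth $j$. During these slots, its arm's MV is within $6\delta$ of $\eta_{k(i)}$. Its arm's mean is within $H2^{-\min\{j,J\}}+2\delta\lesssim2^{-\min\{j,J\}}$ of $u_{k(i)}$. Its contribution from Step 4 is thus
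$$\lesssim\sum_j\tau_j\big(\delta+4^{-\min\{j,J\}}\big)\lesssim\tau\Big(LK^{-1/2}+\sum_{j<J}(3/4)^j+L(3/4)^J\Big)\lesssim\tau .$$
Proposition 1 and (4) now give
$$Reg(T)\lesssim NT\sqrt{\Psi/\tau}+N\tau+NKs_0 .$$
Substituting $\tau$ and $s_0$ proves the theorem. ∎

### E Proofs of Theorem 2 and Corollary 1

Here $\tau=\lceil\Psi^{1/3}T^{2/3}\rceil$. Since $1/L\lesssim\Psi\le2K$, a large constant in $T\ge CK^2$ ensures $\tau\le T/2$. It also makes $\tau/K$ and $\tau/h_T$ as large as needed.

**E.1 Reduction to testing.** Let $A$ and $B$ each contain $h=\lfloor K/2\rfloor\ge K/3$ arms. All costs are $1$ and all capacities are $m$. For $|\theta_k|\le0.001$, set
$$(\rho u_k,\sigma_k^2)=(4+\theta_k,\ 1)\ \text{ on }A,\qquad(\rho u_k,\sigma_k^2)=(3.5+\theta_k,\ \tfrac12)\ \text{ on }B .$$
If $K$ is odd, add one more arm to $B$, always with $\theta_k=0$. The priors below do not involve it. These instances belong to our class, and $\eta_k=3+\theta_k$.

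Say that $A$ is *$\gamma$-favored* if it has at least $0.51N$ seats with $\theta\ge\gamma$, while $B$ has at most $0.49N$ seats with $\theta>0$. Define the same notion for $B$ symmetrically.

Consider one slot. Let $y_k=\min\{n_k,m\}$ and $x=\sum_{k\in A}y_k$. Let $w=N-\sum_ky_k$ count the unseated agents. Since $y_k^2/n_k\ge2y_k-n_k$ on every used arm,
$$\sum_i(\rho\nu_i-v_i)\le\sum_ky_k\eta_k+w .$$
We may thus value each unseated agent at $1$. Seating it gains more than $1$, so the slot's selection loss is at least $w$.

If $A$ is $\gamma$-favored, the loss is also at least $\gamma(0.51N-x)_+$. To see this, suppose that $j=\lceil0.51N\rceil-x$ is positive. At least $j$ seats of $A$ with $\theta\ge\gamma$ are free. At least $j$ agents are unseated or on seats of $B$ with $\theta\le0$. Moving each to one of those free seats gains at least $\gamma$.

Put $z=\rho\sum_i\nu_i$. Then
$$|z-3.5N-x/2|\le(3.5+\rho)w+0.001N. \tag{5}$$
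Use subscripts $1$ and $2$ for averages over the first $\tau$ slots and over the remaining slots. The variance between these two periods, together with Cauchy–Schwarz over agents, gives the first of the bounds
$$\mathrm{Sw}\ge\frac{\tau(z_1-z_2)^2}{2\rho^2N},\qquad\mathrm{Sel}\ge\tau(w_1+w_2).$$
By (5), there is a constant $\varepsilon>0$ such that $\mathrm{Sel}+\mathrm{Sw}\le\varepsilon N\tau$ implies $|x_1-x_2|\le0.005N$.

Suppose that $A$ is $\gamma$-favored and $x_1\le N/2$. Either $\mathrm{Sel}+\mathrm{Sw}>\varepsilon N\tau$, or $x_2\le0.505N$ and hence $\mathrm{Sel}\ge\gamma NT/400$. The same loss follows if $B$ is $\gamma$-favored and $x_1>N/2$, because $B$ seats at most $N-x$ agents.

Below we construct priors $\Pi_A,\Pi_B$ and $\gamma\gtrsim\sqrt{\Psi/\tau}$ with two properties:

- each prior makes its own cluster $\gamma$-favored with probability at least $0.9$;
- the two laws of the first $\tau$ slots have total variation distance at most $1/2$.

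The second property gives $\mathbb P_A(x_1\le N/2)+\mathbb P_B(x_1>N/2)\ge1/2$. Under one of the priors, the loss above therefore occurs with probability at least $0.15$. Since $\mathrm{Sel}\ge0$ always, Proposition 1 gives an instance with regret at least
$$\Omega\big(N\min\{\tau,\gamma T\}\big)-2Nh_T\gtrsim N\tau .$$
It suffices to treat the two terms of $\Psi$ separately. Every construction has $\theta_k^2\lesssim K/\tau$, so $|\theta_k|\le0.001$ holds.

**E.2 The term $Km/N^2$.** Let $n_0=\min\{\lceil N/m\rceil,h\}$ and $s=\lfloor h/n_0\rfloor$. Then $n_0m\ge2N/3$ and $s\ge Km/(12N)$.

Under $\Pi_A$, take $n_0$ fixed disjoint sets of $s$ arms in $A$. Independently in each set, give one uniformly random arm $\theta=\gamma$. All other arms have $\theta=0$, so $A$ is always $\gamma$-favored. Define $\Pi_B$ likewise.

Compare either prior with the instance $\theta=0$. The first $\tau$ slots reveal at most $N\tau$ utilities, and each arm is raised with probability at most $1/s$. Convexity and the chain rule give
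$$\mathrm{KL}(\mathbb P_0\|\mathbb P_A),\ \mathrm{KL}(\mathbb P_0\|\mathbb P_B)\le N\tau\gamma^2/(\rho^2s).$$
Choose $\gamma^2=\rho^2s/(8N\tau)$. By Pinsker's inequality, both laws are within $1/4$ of $\mathbb P_0$. Moreover $\gamma^2\tau\gtrsim Km/N^2$.

**E.3 The term $D^2/L$.** We now reveal the first $\tau$ utilities of every arm, which can only increase total variation. Let $C_0$ be a large constant.

Suppose first that $N/m\le C_0$. Use the priors of E.2 with
$$\gamma^2=\frac{\rho^2}{2\tau}\ln\Big(1+\frac s{5n_0}\Big).$$
Relative to $\theta=0$, each has
$$1+\chi^2\le\Big(1+\frac{e^{2\tau\gamma^2/\rho^2}-1}s\Big)^{n_0}\le e^{1/5}<\frac54 .$$
Both laws are again within $1/4$ of $\mathbb P_0$. Here $n_0$ is bounded and $s\gtrsim K$, so $\gamma^2\tau\gtrsim L\ge D^2/L$.

For $N/m>C_0$, set
$$p=\frac N{2hm}\le\frac34,\qquad d=\lceil\log_2(2K)\rceil,\qquad l=1+\lfloor\log_6(1/p)\rfloor,\qquad\omega=\frac l{100d}.$$
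Then $D\lesssim l\le d$.

**Lemma 2.** *There are laws $P,Q$ on $[-1,1]$ with the same first $d$ moments such that $P[\omega,1]\ge1.05p$ and $Q(0,1]\le0.95p$.*

*Proof.* Each constraint defines a compact convex set of moment vectors. If the sets were disjoint, some polynomial $f$ of degree at most $d$ would satisfy $\int f\,dP>\int f\,dQ$ for all admissible $P,Q$. Normalize its range on $[-1,1]$ to $[0,1]$, and let $\beta=\max_{[-1,0]}f$.

Let $P$ put mass $1.05p$ at $\omega$ and the rest at a zero of $f$. Let $Q$ put mass $0.95p$ at a point where $f=1$, and the rest at a maximizer of $f$ on $[-1,0]$. Then
$$1.05p\,f(\omega)>0.95p+(1-0.95p)\beta .$$
It follows that $f(\omega)>19/21$ and $\beta<0.1p/(1-0.95p)<0.4p$.

By (P1), on $[-\omega,\omega]$ the terms of $f$ of degree at least $l$ have total size at most
$$\sum_{j\ge l}(ed\omega/j)^j\le2\cdot30^{-l}=:R .$$
The other terms form a polynomial of degree at most $l-1$, bounded by $\beta+R$ on $[-\omega,0]$. Rescaling that interval to $[-1,1]$ sends $\omega$ to $3$. Using (P1) and $6^{l-1}\le1/p$, we get
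$$f(\omega)\le6^{l-1}(\beta+R)+R\le0.4+4/30<19/21,$$
a contradiction. ∎

Let $M^2=\rho^2d/(8e\tau)$. Under $\Pi_A$, draw $\theta_k/M$ independently from $P$ on $A$ and from $Q$ on $B$. Exchange $P$ and $Q$ under $\Pi_B$. Set $\gamma=M\omega$, so that $\gamma^2\tau\asymp l^2/d\gtrsim D^2/L$.

The two arm counts that determine whether a cluster is $\gamma$-favored are binomial. Their means are at least $0.525N/m$ and at most $0.475N/m$, respectively. For large $C_0$, Chebyshev's inequality gives the required probability $0.9$.

For each arm, the standardized sample mean is a sufficient statistic. It has law $\mathcal N(a\xi,1)$, where $\xi\sim P$ or $Q$, and $a^2\le2M^2\tau/\rho^2=d/(4e)$. Its density ratio against $\mathcal N(0,1)$ is $\sum_j\mathrm{He}_j(\cdot)(a\xi)^j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$.

The terms with $j\le d$ cancel between the two mixtures. By Cauchy–Schwarz, their total variation distance is at most
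$$\Big(\sum_{j>d}\frac{a^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>d}4^{-j}\Big)^{1/2}\le2^{-d}.$$
Summing over the independent arms gives at most $K2^{-d}\le1/2$. This proves Theorem 2. ∎

**E.4 Corollary 1.** If $T\ge C(Km)^8$, the second term in Theorem 1 is $O(NT^{5/8}\ln T)$. Since $\Psi\gtrsim1/\ln T$, this is at most a constant times the first term. Theorem 2 gives the matching lower bound. ∎
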